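\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\concept}[1]{\textbf{#1}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\X{\mathbb{X}}
\def\C{\mathcal{C}}
\def\E{\mathcal{E}}
\def\U{\mathcal{U}}
\def\one{\mathbf{1}}
\def\gmip{\mathcal{G}_{MIP}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{The shape of minimal test sets for Mixed Integer Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies which directions a finite universal test set for a mixed integer linear program (MIP) must contain. When the real columns are totally unimodular, these directions are the lattice points of a bounded semialgebraic set. We prove that this set is piecewise linear for two integer variables and can be curved for three. In general, the directions with a given integer part can fill any bounded open semialgebraic set defined over $\Q$, multiplied by a cube. It follows that the growth constants of minimal test sets span the real periods, and that comparing the sizes of two linear families of minimal test sets is undecidable. The same conclusions hold for universal Gr\"obner bases of toric ideals.
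\end{abstract}

\section{Introduction}

An augmentation algorithm needs a supply of directions along which non-optimal solutions can be improved. For linear programs the circuits provide it, and for integer programs the Graver basis does. For mixed integer programs, Hemmecke \cite{Hem03} introduced an analogue of the Graver basis, which is infinite in general. Puerto and Ruiz Alba \cite{PR25} recently obtained a finite universal test set by exploiting the integrality of the right-hand side. It consists of the circuits of the real columns and of a finite set $T_g$ for each relevant integer part $g$, and they report more than $80{,}000$ directions for some programs with six variables. One is led to ask which directions of $T_g$ are really needed, and what kind of set they form. We answer this question for totally unimodular real columns, and we find that the set can have an essentially arbitrary shape.

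There is a natural way to observe that shape. If the integer columns of a matrix $A=(A^R\,|\,A^I)$ are multiplied by $q$, which amounts to allowing right-hand sides with denominator $q$, the test set is refined. We write $A_q=(A^R\,|\,qA^I)$, and we denote by $\tau(A_q)$ the least number of directions with non-zero integer part in a universal test set for $A_q$.

Earlier work suggests a piecewise linear answer. The constructions in \cite{CGST86,HKW03,Hem03,PR25} are polyhedral, and Brand et al.\ \cite{BKLO} bound the norms of the elements of Hemmecke's set. For a matrix that depends polynomially on $q$, the theorem of Bogart, Goodrick and Woods \cite[Theorem 1.15]{BGW17} shows that the size of the Graver basis is eventually a quasi-polynomial. They prove the same for minimal presentations of affine semigroups \cite{BGW19}. In fixed dimension, Graver bases and reduced Gr\"obner bases have short rational generating functions that are computable in polynomial time \cite{BW03,dL04}. The work closest to ours is that of Sturmfels and Thomas \cite{ST97}, who identified the universal Gr\"obner basis of an integer program with the edge directions of its integer hulls. A universality theorem of another kind, which prescribes a single vector in the Markov bases of three-way tables, is due to De Loera and Onn \cite{dLO06}. To our knowledge, non-linear behavior of minimal test sets along a linear family of matrices has not been observed before.

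Our main contribution is a universality theorem in the spirit of Mn\"ev \cite{Mnev}. Every bounded open semialgebraic set defined over $\Q$, multiplied by a cube, is the region of necessary directions with a given integer part (Theorem \ref{th:shape}). The total sizes $\tau(A_q)$ are correspondingly general (Theorem \ref{th:count}): their leading coefficients span the real periods of Kontsevich and Zagier, and inequalities between them are undecidable. We also determine where non-linearity begins. With two integer variables $\tau(A_q)$ is a quasi-polynomial (Theorem \ref{th:two}), while for an explicit $2\times7$ matrix with three integer variables its leading coefficient lies in $\Q+8\log2$ (Theorem \ref{th:three}).

The paper is organized as follows. Section \ref{se:review} fixes the terminology. Section \ref{se:edge} identifies the minimal test set by adapting the argument of \cite{ST97}. Section \ref{se:few} treats two and three integer variables. Section \ref{se:build} contains the universality theorem and its consequences, and Section \ref{se:end} lists some questions that remain.

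\section{Review of Results on Test Sets}\label{se:review}

We use the terminology of \cite{PR25} and consider programs
\begin{equation}\tag{MIP}\label{eq:mip}
\min\{c^Tx \mid Ax=b,\ x\ge0,\ x^I\le u,\ x\in\X=\R^{n_R}\times\Z^{n_I}\}
\end{equation}
with integer data, where $A=(A^R\,|\,A^I)\in\Z^{m\times n}$ and $x=(x^R,x^I)$. \emph{Throughout the paper $A^R$ is totally unimodular and has rank $m$.} All the matrices that we construct satisfy this assumption. The bounds $x^I\le u$ can be written with real slack variables, so our constructions also give programs in standard form with a totally unimodular real part.

A \concept{slice} of a subset of $\X$ consists of its points with a given integer part. A feasible solution is \concept{basic-integer} if it is a vertex of its slice. By total unimodularity, such a solution is an integer vector.

\begin{definition}
A finite set $T\subset\Q^n$ is a \concept{universal test set} for $A$ if, for all integer $b,u,c$ and every non-optimal basic-integer solution $x$ of \eqref{eq:mip}, there are $t\in T$ and $\rho>0$ such that $x+\rho t$ is feasible and $c^Tt<0$. The least number of vectors with non-zero integer part in such a set is denoted by $\tau(A)$.
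\end{definition}

\begin{remark}
The proof of the main theorem of \cite{PR25} also begins by passing to a basic-integer solution, and a restriction of this kind is necessary. Indeed, minimize $x_1+x_2$ subject to $x_1+x_2+x_3=1$ with $x_3$ binary. For each $\beta\in[0,1]$, the only improving step at $(\beta,1-\beta,0)$ is $(-\beta,\beta-1,1)$.
\end{remark}

We write $t=t^+-t^-$ for the decomposition into positive and negative parts, and $s\sqsubseteq t$ if $s_jt_j\ge0$ and $|s_j|\le|t_j|$ for all $j$. The \concept{circuits} of a matrix are its primitive integer kernel vectors of minimal support. Every $t\in\ker A$ has a \concept{conformal decomposition} into at most $n$ positive multiples of circuits, each of them $\sqsubseteq t$. The \concept{padded circuits} $\C(A^R)$ are the circuits of $A^R$ completed with zeros. Hemmecke's set $\gmip(A)$ consists of the padded circuits and the $\sqsubseteq$-minimal elements of $\ker_\X(A)\setminus\{0\}$ with non-zero integer part, where $\ker_\X(A)=\X\cap\ker A$.

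A set is \concept{semialgebraic} if it is a Boolean combination of polynomial inequalities with rational coefficients, and \concept{semilinear} if the inequalities can be taken linear. Both classes are closed under projection, by the Tarski--Seidenberg theorem and by Fourier--Motzkin elimination. For a bounded semialgebraic set $X\subset\R^p$ we put $N_X(q)=|X\cap\frac1q\Z^p|$. Then $N_X(q)=\vol(X)q^p+O(q^{p-1})$ by \cite{Dav51}. If $X$ is semilinear, $N_X$ is a quasi-polynomial by Ehrhart's theorem.

\section{Minimal Test Sets for MIP}\label{se:edge}

\subsection{Edge vectors}

For $t=(r,g)\in\ker_\X(A)$, consider the set
\[
D(t)=\{s\in\ker_\X(A)\mid s^I\sqsubseteq g,\ s^R\ge-r^-\}.
\]
Its elements are the feasible steps at $t^-$ in the program with $b=At^-$ and $u=g^++g^-$. In any program, they are feasible steps wherever $t$ is. The set $D(t)$ has finitely many non-empty slices. These are pointed polyhedra with a common recession cone, so $\conv D(t)$ is a pointed polyhedron.

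\begin{definition}
A vector $t=(r,g)\in\ker_\X(A)$ with $g\ne0$ is an \concept{edge vector} if there is $c\in\R^n$, called a \concept{certificate}, such that
\[
c^Tt=0\qquad\text{and}\qquad c^Ts>0\quad\text{for all }s\in D(t)\setminus\{0,t\}.
\]
We denote the set of edge vectors by $\E(A)$ and put $\E_g(A)=\{r\mid(r,g)\in\E(A)\}$.
\end{definition}

Since $D(-t)=D(t)-t$, the set $\E(A)$ is symmetric. Rescaling the real variables gives $\E_g(A_q)=q\,\E_g(A)$. The sign vectors divide the affine space $\{r\mid A^Rr=-A^Ig\}$ into relatively open polyhedra, which we call \concept{cells}.

\begin{lemma}\label{le:basic}
Every edge vector belongs to $\gmip(A)$ and has a primitive integer part. The set $\E(A)$ is bounded and semialgebraic, and $\E_g(A)$ meets every cell in a relatively open set.
\end{lemma}

\begin{proof}
Let $c$ be a certificate for $t=(r,g)$. If some $s\in\ker_\X(A)\setminus\{0,t\}$ satisfied $s\sqsubseteq t$, then $s$ and $t-s$ would both have positive cost, contrary to $c^Tt=0$. So $t$ is $\sqsubseteq$-minimal. In particular $g$ is primitive, and all coefficients in a conformal decomposition of $t$ are at most $1$. This gives a computable bound on $\E(A)$. For fixed $g$, the definition of $\E_g(A)$ is a first-order formula over $\R$, so this set is semialgebraic.

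Now let $r'$ lie in the cell of $r$. Put $t'=(r',g)$ and $c'=c-\frac{c^Tt'}{g^Tg}(0,g)$, so that $c'^Tt'=0$. The cones of feasible directions at $0$ and at $t'$, inside their slices of $D(t')$, depend only on the signs of $r'$. Hence $c'$ is positive on the rest of these two slices. The minimum of $c'$ on any other slice, taken as $+\infty$ if the slice is empty, is lower semicontinuous in $r'$, because the real cost vector is fixed. This minimum is positive at $r'=r$, so $c'$ is a certificate for $r'$ near $r$.
\end{proof}

The next result is the mixed integer form of the theorem of Sturmfels and Thomas \cite{ST97}.

\begin{proposition}\label{pr:min}
Every universal test set contains a positive multiple of each vector of $\E(A)\cap\Z^n$, and $\C(A^R)\cup(\E(A)\cap\Z^n)$ is a universal test set. Consequently,
\begin{equation}\label{eq:tau}
\tau(A_q)=\sum_g N_{\E_g(A)}(q)\qquad\text{for all }q\ge1.
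\end{equation}
\end{proposition}

\begin{proof}
Let $T$ be a universal test set and let $t$ be an integer edge vector with certificate $c$. The point $t^-$ is the unique minimizer of $c$ in its slice, so it is basic-integer. Consider the vectors of $T$ that have a positive multiple in $D(t)$. If $t$ were outside their cone, Farkas' lemma would give an integer cost for which $t$ improves $t^-$ and no vector of $T$ does. Thus $t$ is a positive combination of multiples $s_i\in D(t)$ of vectors of $T$. Applying $c$ shows that every $s_i$ is $0$ or $t$, and so one of them is $t$.

Conversely, let $x$ be a non-optimal basic-integer solution for a cost $c$. If it can be improved inside its slice, a conformal decomposition provides an improving padded circuit. Otherwise $c$ is non-negative on the recession cone, and it attains its minimum on each slice at an integer point. Choose an integer improving step $s$ at $x$ that minimizes $\|s^I\|_1+\|(s^R)^-\|_1$.

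All elements of $D(s)$ are feasible steps at $x$. The origin is a vertex of $\conv D(s)$, because $0$ is a corner of the box $\{z\mid z\sqsubseteq s^I\}$ and $x$ is a vertex of its slice. Since $c^Ts<0$, some edge at the origin is improving. This edge leaves the slice, so it is bounded. Each point of $D(s)$ on it is a vertex of its own slice and is therefore an integer vector. By the choice of $s$, each such point $t\neq0$ satisfies $t^I=s^I$ and $(t^R)^-=(s^R)^-$. So there is exactly one such $t$, and $D(t)=D(s)$. Hence $t$ is an integer edge vector that improves $x$.

Distinct edge vectors are not positive multiples of each other, since their integer parts are primitive. This gives $\tau(A)=|\E(A)\cap\Z^n|$, and \eqref{eq:tau} follows by rescaling.
\end{proof}

By total unimodularity, the affine hull of each cell contains an integer point. Using lattice coordinates in these affine spaces, Lemma \ref{le:basic} and \eqref{eq:tau} give
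\begin{equation}\label{eq:growth}
\tau(A_q)=\kappa(A)\,q^{d(A)}+O(q^{d(A)-1}).
\end{equation}
Here $d(A)=\dim\E(A)\le n_R-m$, and the \concept{growth constant} $\kappa(A)$ is the total volume, in those coordinates, of the $d(A)$-dimensional pieces of $\E(A)$.

\subsection{Relation with integer programs}

The \concept{universal Gr\"obner basis} of an integer matrix is the union of all reduced Gr\"obner bases of its toric ideal \cite{Stu96}. We regard it as a symmetric set $\U$ of kernel vectors. Put
\[
\widehat A=\begin{pmatrix}A^R&A^I&0\\0&I&I\end{pmatrix},\qquad \widehat t=(t,-t^I).
\]
The argument below follows \cite[Chapter 7]{Stu96}. We include it because the fibers of $\widehat A$ may be infinite.

\begin{lemma}\label{le:ugb}
The map $t\mapsto\widehat t$ is a bijection from $\C(A^R)\cup(\E(A)\cap\Z^n)$ to $\U(\widehat A)$. In particular, $|\U(\widehat{A_q})|=\tau(A_q)+|\C(A^R)|$.
\end{lemma}

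\begin{proof}
The universal Gr\"obner basis contains the circuits and is contained in the Graver basis. These two sets coincide for $A^R$ \cite[Propositions 4.11 and 8.11]{Stu96}, which settles the case $t^I=0$.

Let $t^I\ne0$, $x=\widehat t^{\,-}$ and $y=\widehat t^{\,+}$. Both $x$ and $y$ are non-zero, and their fiber corresponds to $D(t)\cap\Z^n$. Every reduced Gr\"obner basis comes from a positive weight $\omega$ with rationally independent entries. It contains the binomial with leading exponent $x$ and trailing exponent $y$ exactly when $y$ is the cheapest point of the fiber and all points cheaper than $x$ have support disjoint from that of $x$.

Suppose that this holds. Let $\omega'$ be $\omega$ with its entries on the support of $x$ replaced by zero, and choose $\rho>0$ so that $c=\omega+\rho\omega'$ satisfies $c^Tx=c^Ty$. Let $v\ne x,y$ be a point of the fiber. If $\omega^Tv>\omega^Tx$, then $c^Tv>c^Tx$. Otherwise $c^Tv=(1+\rho)\omega^Tv>c^Ty$. Since $c>0$ and the slices have integer vertices, $c$ yields a certificate for $t$.

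Conversely, a certificate is positive on the non-zero non-negative vectors of $\ker\widehat A$. By linear programming duality, it becomes a positive vector after adding a combination of the rows of $\widehat A$. A small generic perturbation then makes $y$ the only point of the fiber cheaper than $x$.
\end{proof}

\section{Programs with few integer variables}\label{se:few}

\subsection{Two integer variables}

The definition of an edge vector is bilinear in $c$ and $r$. For two integer variables it can be replaced by linear conditions.

\begin{theorem}\label{th:two}
If $g$ has at most two non-zero entries, then $\E_g(A)$ is semilinear. In particular, $\tau(A_q)$ is a quasi-polynomial in $q$ whenever $n_I\le2$.
\end{theorem}

\begin{proof}
We may assume that $g$ is primitive. Let $t=(r,g)\in\ker_\X(A)$. The integer parts of the points of $D(t)$ lie in a coordinate plane. Let $D_z$ be the slice over $z$, and let $C_0$ and $C_1$ be the cones generated by $D_0$ and $D_g-t$. These are rational cones that depend only on the signs of $r$. We claim that $t$ is not an edge vector if and only if one of the following holds:
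\begin{enumerate}
\item[(i)] $C_0\cup C_1$ contains two opposite non-zero vectors;
\item[(ii)] $t\in D_z+D_{g-z}+C_0+C_1$ for some integer point $z\sqsubseteq g$ with $z\ne0,g$.
\end{enumerate}
Both conditions are semilinear in $r$, so the claim proves the theorem.

Each condition clearly excludes a certificate. Suppose now that $t$ is not an edge vector and that (i) fails. The smallest face of $\conv D(t)$ containing $t/2$ contains a point of $D(t)\setminus\{0,t\}$. Hence there is a non-empty sum
\begin{equation}\label{eq:rel}
\sum_i\rho_is_i\in\R t,\qquad \rho_i>0,\quad s_i\in D(t)\setminus\{0,t\}.
\end{equation}
Choose it so that $Q=\conv(\{0,g\}\cup\{s_i^I\})$ has as few lattice points as possible. By convexity of the slices, we may assume that at most one term lies over each $z\ne0,g$. The points $0$ and $g$ are corners of the box, so they are vertices of $Q$.

Suppose that a lattice point $w\in Q$ is not a vertex, and write it as a convex combination $\sum_v\mu_vv$ of vertices. As $g$ is primitive, $\mu_v>0$ for some $v\ne0,g$. Let $s_v$ be the term over $v$ for $v\ne0,g$. Then $s'=\mu_gt+\sum_{v\ne0,g}\mu_vs_v$ belongs to $D_w$. Add to \eqref{eq:rel} the largest multiple of $s'-\sum_{v\ne0,g}\mu_vs_v$ that keeps all coefficients non-negative. This removes a vertex of $Q$, contrary to our choice. So the only lattice points of $Q$ are its vertices.

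If $Q=[0,g]$, then \eqref{eq:rel} gives a non-empty sum of non-zero vectors of $C_0\cup C_1$ that equals zero. This is impossible, since the failure of (i) means that both cones are pointed and $C_0\cap-C_1=\{0\}$. Thus $Q$ is a polygon, and by \eqref{eq:rel} it has vertices on both sides of $\R g$. By parity it has at most four vertices. By Pick's formula any three of them span a triangle of area $1/2$. So $Q$ is a parallelogram with vertices $0,z,g,g-z$. The terms over $z$ and $g-z$ in \eqref{eq:rel} must have equal coefficients. Dividing by this coefficient and comparing integer parts gives (ii).
\end{proof}

\subsection{Three integer variables}

Our examples are assembled from copies of the equation in \cite[Example 1]{PR25}. Let $\lambda_1,\dots,\lambda_k$ be linear forms with integer coefficients in the integer variables. We obtain $A[\lambda_1,\dots,\lambda_k]$ from $A$ by adding, for each $j$, two real variables and a row
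\[
x_j'-x_j''+\lambda_j(x^I)=b_j'.
\]
Let $t=(r,g)\in\ker_\X(A)$ with $g\ne0$, let $H_j=\lambda_j(g)$, and let $\beta\sqsubseteq H$ be a real vector. We extend $t$ to a kernel vector $t[\beta]$ whose $j$-th new pair of coordinates is $(-\beta_j,H_j-\beta_j)$ if $H_j\ge0$, and $(\beta_j-H_j,\beta_j)$ otherwise. In both cases the negative part of this pair is $(\beta_j^+,\beta_j^-)$.

\begin{lemma}\label{le:block}
Every edge vector of $A[\lambda_1,\dots,\lambda_k]$ has the form $t[\beta]$. Such a vector is an edge vector if and only if, for some $c$ and some $w_1,\dots,w_k>0$, the minimizers over $D(t)$ of
\[
f(s)=c^Ts+\sum_jw_j\,|\lambda_j(s^I)-\beta_j|
\]
are exactly $0$ and $t$.
\end{lemma}

\begin{proof}
By $\sqsubseteq$-minimality, the two entries of a new pair of an edge vector cannot have a positive product. The remaining pairs are those described above. After a translation, the points of $D(t[\beta])$ are given by $s\in D(t)$ and $x_j',x_j''\ge0$ with $x_j'-x_j''=\beta_j-\lambda_j(s^I)$. Up to a constant, every linear function on this set can be written as $c^Ts+\sum_jw_j(x_j'+x_j'')$. A certificate must have $w>0$. For fixed $s$ the minimum is then $f(s)$, and it is attained only when all products $x_j'x_j''$ vanish. Over $s=0$ and $s=t$ these minimizers are $0$ and $t[\beta]$.
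\end{proof}

In particular, we may start from a matrix with no rows and no real columns. Then $D(t)$ is the set of integer points $z\sqsubseteq g$.

\begin{example}
For $A=(1,-1\,|\,1)$ the edge vectors are $\pm(-\beta,1-\beta,1)$ with $0\le\beta\le1$, so $\tau(A_q)=2(q+1)$. For $q=2$ we obtain $\pm(-2,0,1)$, $\pm(-1,1,1)$ and $\pm(0,2,1)$, the directions that appear in the running example of \cite{PR25}.
\end{example}

Two such rows are enough to produce a hyperbola.

\begin{theorem}\label{th:three}
Let
\[
A=\left(\begin{array}{rrrr|rrr}1&-1&0&0&-1&2&3\\0&0&1&-1&1&3&-2\end{array}\right)
\]
and $X=\{\beta\in[0,4]\times[0,2]\mid\min(\beta_1,4-\beta_1)\min(\beta_2,2-\beta_2)<1\}$. Then $\tau(A_q)-2N_X(q)$ is a quasi-polynomial, $d(A)=2$ and $\kappa(A)\in\Q+8\log2$. Hence neither $\tau(A_q)$ nor $|\U(\widehat{A_q})|$ is eventually a quasi-polynomial.
\end{theorem}

\begin{proof}
Let $\lambda_1,\lambda_2$ be the rows of $A^I$ and put $H=A^Ig$. By Lemma \ref{le:block}, we identify $\E_g(A)$ with the set $E_g$ of those $\beta\sqsubseteq H$ for which some function
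\[
f(z)=c^Tz+w_1|\lambda_1(z)-\beta_1|+w_2|\lambda_2(z)-\beta_2|,\qquad w_1,w_2>0,
\]
has $0$ and $g$ as its only minimizers among the integer points $z\sqsubseteq g$. This identification preserves the points with denominator $q$. We show that $E_{(1,1,1)}=X$ and that $E_g$ is semilinear for $g\ne\pm(1,1,1)$.

\emph{Step 1: small cases.} If $g$ has a zero entry, Theorem \ref{th:two} applies. Suppose next that $|H_1|\le1$; the case $|H_2|\le1$ is identical. For a fixed rational $\beta_1$ we normalize $w_2=1$. The condition is then piecewise linear in $(c,w_1,\beta_2)$, so the admissible $\beta_2$ form a semilinear set. This covers $\beta_1\in\{0,H_1\}$. If $\beta_1$ lies strictly between $0$ and $H_1=\pm1$, then $|\lambda_1(z)-\beta_1|$ is an affine function plus a remainder. At integer points the remainder is zero if $\lambda_1(z)\in\{0,H_1\}$ and positive otherwise. Since $w_1$ may be large, only the former points matter. So the admissible $\beta_2$ are the same as for $\beta_1=H_1/2$, and $E_g$ is semilinear.

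\emph{Step 2: the remaining integer parts.} Assume that $g$ has no zero entry and that $|H_1|,|H_2|\ge2$. By symmetry we take $g_2>0$. If an integer point $z\ne0,g$ satisfies $z\sqsubseteq g$ and $A^Iz\sqsubseteq H$, then convexity gives $f(z)+f(g-z)\le f(0)+f(g)$, and $E_g$ is empty. Table \ref{ta:red} provides such a point unless $g=(1,1,1)$ or $g=(-3,1,-1)$.

\begin{table}[ht]
\centering
\caption{Points $z\sqsubseteq g$ with $A^Iz\sqsubseteq H$.}\label{ta:red}
\begin{tabular}{clcc}
\toprule
Signs of $(g_1,g_3)$ & Case & $z$ & $A^Iz$\\
\midrule
$(+,+)$ & $H_1<0<H_2$ & $(1,0,0)$ & $(-1,1)$\\
 & $H_2<0<H_1$ & $(1,0,1)$ & $(2,-1)$\\
 & $H_1>0,\ H_2\ge3$ & $(0,1,0)$ & $(2,3)$\\
 & $H_1\ge4,\ H_2=2$ & $(1,1,1)$ & $(4,2)$\\
\midrule
$(-,+)$ & $H_2<0$ & $(-1,0,0)$ & $(1,-1)$\\
 & $H_2>0$ & $(0,1,1)$ & $(5,1)$\\
\midrule
$(+,-)$ & $H_1<0$ & $(1,0,0)$ & $(-1,1)$\\
 & $H_1>0$ & $(0,1,0)$ & $(2,3)$\\
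\midrule
$(-,-)$ & $H_2<0<H_1$ & $(-1,0,0)$ & $(1,-1)$\\
 & $H_1<0<H_2$ & $(-1,0,-1)$ & $(-2,1)$\\
 & $H_1,H_2<0$ & $(-2,0,-1)$ & $(-1,0)$\\
 & $H_1>0,\ H_2\ge3$ & $(0,1,0)$ & $(2,3)$\\
 & $H_1\ge3,\ H_2=2$ & $(-1,1,0)$ & $(3,2)$\\
 & $H=(2,2)$ & $(-3,1,-1)$ & $(2,2)$\\
\bottomrule
\end{tabular}
\end{table}

To check the table, note that $H_1+H_2=5g_2+g_3$. In the first three groups we have $H_1+H_2\ge6$, $H_1\ge6$ and $H_2\ge6$, respectively. In the last group, $H_1,H_2<0$ forces $g_1=H_2-3g_2+2g_3\le-2$, and $H=(2,2)$ forces $g=(10-13g_2,\,g_2,\,4-5g_2)$.

\emph{Step 3: $g=(-3,1,-1)$.} Let $\beta\in[0,2]^2$. Take $w=(4,5)$ and $c=(0,c_2,0)$, with $c_2$ chosen so that $f(0)=f(g)$. We have $4\lambda_1+5\lambda_2=z_1+23z_2+2z_3$. Therefore $f(z)\ge f(0)-z_1-2z_3$ if $z_2=0$, and $f(z)\ge f(g)+(z_1+3)+2(z_3+1)$ if $z_2=1$. Hence $E_g=[0,2]^2$.

\emph{Step 4: $g=(1,1,1)$.} Here $H=(4,2)$. Put $m_j=\min(\beta_j,H_j-\beta_j)$. Fix $w$, and let $\varphi$ differ from $f$ by an affine function and satisfy $\varphi(0)=\varphi(g)=0$. We need numbers $c_i$ with sum zero such that $-\varphi(e_i)<c_i<\varphi(g-e_i)$. They exist if and only if the five quantities
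\[
\delta_i=\varphi(e_i)+\varphi(g-e_i)\quad(i=1,2,3),\qquad
\delta_4=\sum_i\varphi(e_i),\qquad \delta_5=\sum_i\varphi(g-e_i)
\]
are positive. We have $\delta_i=f(e_i)+f(g-e_i)-f(0)-f(g)$ for $i\le3$ and $\delta_4=\sum_if(e_i)-2f(0)-f(g)$, which gives
\begin{align*}
\delta_1&=2(w_1-m_2w_2),\\
\delta_2&=w_1(2|2-\beta_1|-4)+2w_2=2(w_2-m_1w_1),\\
\delta_3&=w_1(|1-\beta_1|+|3-\beta_1|-4)+4w_2\ \ge\ \delta_2,\\
\delta_4&=w_1(|2-\beta_1|+|3-\beta_1|-3)+w_2(|1-\beta_2|+3-\beta_2)\ \ge\ \delta_2.
\end{align*}
Replacing $\beta$ by $H-\beta$ turns $\delta_4$ into $\delta_5$ and fixes $\delta_2$, so $\delta_5\ge\delta_2$ as well. Thus $\beta\in E_g$ if and only if $w_1>m_2w_2$ and $w_2>m_1w_1$ for some $w>0$. This is equivalent to $m_1m_2<1$, so $E_g=X$.

Finally, $\vol(X)=4(1+\int_1^2dx/x)=4+4\log2$, while bounded semilinear sets have rational area. The statements about $\tau(A_q)$ and $\kappa(A)$ follow from \eqref{eq:tau}. An integer-valued quasi-polynomial has rational coefficients, so Lemma \ref{le:ugb} gives the last assertion.
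\end{proof}

\section{Building a test set of prescribed shape}\label{se:build}

\subsection{Universality}

We first express polynomial inequalities as the solvability of a linear system. Let $p,L\ge1$ be integers. A \concept{pattern} is an $h\times k$ matrix $M(\theta)$ in which each entry is an integer or one of the variables $\theta_1,\dots,\theta_p$, and each column $M_i(\theta)$ has a non-zero integer entry. It defines the set
\[
\Omega(M)=\{\theta\in(0,L)^p\mid w^TM(\theta)>0\text{ for some }w\in\R^h\}.
\]
By Gordan's theorem, a point $\theta\in(0,L)^p$ lies outside $\Omega(M)$ if and only if $M(\theta)\nu=0$ for some non-zero $\nu\ge0$.

\begin{lemma}\label{le:pattern}
Every open semialgebraic set $\Omega\subseteq(0,L)^p$ equals $\Omega(M)$ for some pattern $M$.
\end{lemma}

\begin{proof}
By the finiteness theorem \cite[Section 2.4]{PD01}, the complement of $\Omega$ is a finite union of sets $\{f_1\ge0,\dots,f_l\ge0\}$ with integer polynomials $f_i=\sum_af_{ia}\theta^a$. Consider one of these sets, and include the constant $1$ among the $f_i$. We use the standard linearization of monomials. Introduce an unknown $\nu_a$ for each monomial $\theta^a$ of degree at most $\max_i\deg f_i$, and an unknown $\nu_i'$ for each $f_i$. For every $a\ne0$ choose $j$ with $a_j>0$ and impose $\theta_j\nu_{a-e_j}-\nu_a=0$. For every $i$ impose $\sum_af_{ia}\nu_a-\nu_i'=0$.

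The matrix of this system is a pattern. Its kernel is spanned by the vector with $\nu_a=\theta^a$ and $\nu_i'=f_i(\theta)$. For $\theta>0$, the kernel therefore contains a non-zero non-negative vector exactly when all $f_i(\theta)\ge0$. For the union, take the block diagonal matrix of these patterns.
\end{proof}

The idea of the next construction is to make $D(t)$ consist of $0$, $t$ and $k$ further pairs of points, so that the sum of the $i$-th pair differs from $t$ by the column $M_i(\theta)$.

\begin{theorem}\label{th:shape}
Let $\Omega\subseteq(0,L)^p$ be an open semialgebraic set. There are a matrix $A$ with totally unimodular real part, an integer $h$, and an affine bijection
\[
\xi:\{r\mid A^Rr=-A^I\one\}\longrightarrow\R^{p+h}
\]
that maps the integer points onto $\Z^{p+h}$, such that
\begin{align*}
(r,\one)\in\gmip(A)&\iff\xi(r)\in(0,L)^{p+h},\\
(r,\one)\in\E(A)&\iff\xi(r)\in\Omega\times(0,L)^h.
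\end{align*}
Thus, for every $q$, the directions with integer part $\one$ that a universal test set for $A_q$ must contain correspond to the lattice points of $q\Omega\times(0,qL)^h$.
\end{theorem}

\begin{proof}
Write $\Omega=\Omega(M)$ for an $h\times k$ pattern. Let $\Delta$ be the maximum of $L$ and the absolute values of the integer entries of $M$, and let $K=2\Delta+1$.

\emph{Step 1: the matrix.} We parametrize $\ker A$ by real coordinates $\xi=(\alpha,\gamma)\in\R^p\times\R^h$ and by the integer variables, which are $z_0,\dots,z_k$ and $y_j^+,y_j^-$ for $1\le j\le p+h$. Let $\Sigma$ be the sum of all integer variables, and define the linear forms
\begin{align*}
\sigma&=z_1+\dots+z_k-(k-1)z_0,\\
\psi_i&=z_0+\dots+z_k-z_i&&(1\le i\le k),\\
\chi_j^+&=K(\sigma+z_0)+\xi_j+(2K+L)(y_j^+-z_0)&&(1\le j\le p+h),\\
\chi_j^-&=K(\sigma+z_0)-\xi_j+2K(y_j^--z_0)&&(1\le j\le p+h).
\end{align*}
Let $m_{ai}$ be the form $\alpha_j$ if the entry $M_{ai}$ is $\theta_j$, and the form $M_{ai}z_i$ if this entry is an integer. Consider the following two lists, in which all indices and both signs occur:
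\[
\begin{array}{lllll}
\Lambda_0:&\quad K\sigma\pm\alpha_j,&\quad K\psi_i\pm(\gamma_a-m_{ai}),&\quad\chi_j^\pm,&\quad\Sigma;\\[2pt]
\Lambda_1:&\quad K\sigma\pm\alpha_j,&\quad Kz_0\pm\gamma_a,&\quad\chi_j^\pm,&\quad\Sigma.
\end{array}
\]
There is one real variable for each member of each list. On $\ker A$ it will equal $\ell$ for $\ell\in\Lambda_0$, and $-\ell$ for $\ell\in\Lambda_1$. Write these relations as $x^R=W\xi+Ux^I$. Each row of $W$ has at most one entry $1$, at most one entry $-1$, and zeros elsewhere, so $W$ is totally unimodular. The forms $\chi_j^+\in\Lambda_0$ give an identity submatrix, so we may write $W=\binom{I}{W'}$. Set
\[
A^R=(-W'\ \ I),\qquad A^I=-A^RU.
\]
Then $A^R$ is totally unimodular of full row rank, and $\ker A$ has the required parametrization. For integer $x^I$, the vector $x^R$ is integer if and only if $\xi$ is. From now on $t=(r,\one)\in\ker A$ has coordinates $\xi(t)=(\theta,\eta)$. Note that $\sigma(t)=1$ and $\chi_j^\pm(t)=2K\pm\xi_j(t)$.

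\emph{Step 2: outside the cube.} Suppose that $\xi_j(t)\ge L$. Let $s$ be the kernel vector with $y_j^+=1$ and all other parameters zero. The only listed forms that do not vanish at $s$ are $\Sigma$ and $\chi_j^+$, and we have $\Sigma(s)=1\le\Sigma(t)$ and $\chi_j^+(s)=2K+L\le\chi_j^+(t)$. So $s\sqsubseteq t$. If $\xi_j(t)\le0$, the same holds with $y_j^-$ in place of $y_j^+$. In both cases $t\notin\gmip(A)$, and hence $t\notin\E(A)$.

\emph{Step 3: the set $D(t)$.} Let $\xi(t)\in(0,L)^{p+h}$. All listed forms are positive at $t$. So $D(t)$ consists of the kernel vectors $s$ with binary integer part such that
\[
\ell(s)\ge0\quad(\ell\in\Lambda_0),\qquad \ell(t-s)\ge0\quad(\ell\in\Lambda_1).
\]
We claim that $D(t)=\{0,t,s_1,s_1',\dots,s_k,s_k'\}$, where
\[
s_i:\ z=e_i,\ y=0,\ \xi=(\theta,M_i(\theta));\qquad
s_i':\ z=\one-e_i,\ y=\one,\ \xi=(0,\eta).
\]
The constraints from the first two families in each list read
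\begin{equation}\label{eq:bigM}
|\alpha_j|\le K\sigma,\quad |\theta_j-\alpha_j|\le K(1-\sigma),\quad
|\gamma_a-m_{ai}|\le K\psi_i,\quad |\eta_a-\gamma_a|\le K(1-z_0).
\end{equation}
They give $0\le\sigma\le1$, so $z$ is one of $0$, $\one$, $e_i$ and $\one-e_i$ with $1\le i\le k$. They also determine $\xi$. Indeed, $\alpha=0$ if $\sigma=0$, and $\alpha=\theta$ if $\sigma=1$. If $z_0=1$, then $\gamma=\eta$. If $z=e_i$, then $\psi_i=0$ gives $\gamma=M_i(\theta)$. If $z=0$, then $\psi_1=0$ gives $\gamma=0$. So each point of $D(t)$ agrees with one of the claimed points in $z$ and $\xi$.

The points $0$ and $t$ always lie in $D(t)$. At $s_i$ and $s_i'$, the inequalities in \eqref{eq:bigM} with right-hand side zero are those just used. The others hold because their left-hand sides are at most $2\Delta<K$. The constraints from $\Sigma$ hold for every binary vector. Moreover $\sigma+z_0=1$ at these points, so
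\[
0<K-\Delta\le\chi_j^\pm\le K+\Delta<2K-L<\chi_j^\pm(t).
\]
Thus all the claimed points lie in $D(t)$. Changing $y_j^\pm$ at one of them changes $\chi_j^\pm$ by more than $\chi_j^\pm(t)$, which violates $0\le\chi_j^\pm\le\chi_j^\pm(t)$. This proves the claim.

\emph{Step 4: conclusion.} The vector $s_i+s_i'-t$ has integer part zero and coordinates $\xi=(0,M_i(\theta))\ne0$. So $t$ is not the sum of two other points of $D(t)$, and therefore $t\in\gmip(A)$.

If $t$ has a certificate, write it as a linear function of $(\xi,z,y)$ and let $w$ be its vector of coefficients on $\gamma$. Evaluating it at $s_i+s_i'-t$ gives $w^TM_i(\theta)>0$ for all $i$, so $\theta\in\Omega$. Conversely, given such a $w$, consider
\[
w^T\gamma-\tfrac12\sum_{i=1}^k\big(w^TM_i(\theta)\big)z_i+c_0z_0,
\]
with $c_0$ chosen so that this function vanishes at $t$. It takes the value $\frac12w^TM_i(\theta)>0$ at both $s_i$ and $s_i'$, so it is a certificate. The last assertion of the theorem follows from Proposition \ref{pr:min}.
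\end{proof}

\begin{example}
Let $p=1$, $L=2$ and $M(\theta)=\left(\begin{smallmatrix}\theta&-1&0\\-2&\theta&-1\end{smallmatrix}\right)$. The kernel is spanned by $(1,\theta,\theta^2-2)$, so $\Omega(M)=(0,\sqrt2)$. The resulting matrix has ten integer variables, and $A_q$ needs exactly $\lfloor\sqrt2\,q\rfloor(2q-1)^2$ directions with integer part $\one$.
\end{example}

\subsection{The size of the whole test set}

Theorem \ref{th:shape} says nothing about the other integer parts. We remove their contribution by polynomial interpolation, as is customary in counting complexity. A linear form $\lambda$ with integer coefficients in the integer variables is \concept{confined} if $\lambda(s^I)\sqsubseteq\lambda(t^I)$ for all $t\in\ker_\X(A)$ and $s\in D(t)$. Every integer coordinate is confined. So is the form $\Sigma$ in the proof of Theorem \ref{th:shape}, since it appears in both lists.

\begin{lemma}\label{le:mult}
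If $\lambda_1,\dots,\lambda_k$ are confined and $B=A[\lambda_1,\dots,\lambda_k]$, then
\[
\tau(B_q)=\sum_gN_{\E_g(A)}(q)\prod_{j=1}^k\big(q|\lambda_j(g)|+1\big).
\]
Moreover, $\tau$ is additive on block diagonal sums of matrices.
\end{lemma}

\begin{proof}
For the formula, it suffices to show that $t[\beta]$ is an edge vector if and only if $t=(r,g)$ is. Let $\varphi_j(z)$ be $|\lambda_j(z)-\beta_j|$ minus an affine function of $\lambda_j(z)$ that agrees with it at $z=0$ and $z=g$. By Lemma \ref{le:block}, $t[\beta]$ is an edge vector if and only if there are $c$ and $w>0$ with
\[
c^Tt=0,\qquad c^Ts+\sum_jw_j\varphi_j(s^I)>0\quad\text{for all }s\in D(t)\setminus\{0,t\}.
\]
Since $\lambda_j$ is confined, convexity gives $\varphi_j\le0$ on $D(t)$. So such a $c$ is a certificate for $t$. Conversely, a certificate for $t$ has a positive minimum on each of the finitely many non-empty slices over $z\ne0,g$. As $\varphi_j(0)=\varphi_j(g)=0$, it satisfies the displayed condition for small $w$.

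An edge vector of a block diagonal sum is supported on one block, by $\sqsubseteq$-minimality. Its certificate restricts to that block. In the other direction, a certificate for one block extends by placing cost $1$ on every variable of the other block.
\end{proof}

By \eqref{eq:tau}, every function $\tau(A_q)$ is a sum of functions $N_X$. The following theorem is a converse.

\begin{theorem}\label{th:count}
Let $N$ be an integer linear combination of functions $N_X$, with each $X$ bounded and semialgebraic. One can compute matrices $A,A'$ with totally unimodular real parts and integers $C\ge1$, $L\ge2$ and $e,h\ge0$ such that
\[
\tau(A_q)-\tau(A'_q)=C\,q^e(Lq-1)^h\,N(q)\qquad\text{for all }q\ge1.
\]
\end{theorem}

\begin{proof}
After integer translations, each set $X$ lies in a cube $(0,L)^p$, with a common $L\ge2$. Its indicator function is a polynomial with integer coefficients in indicator functions of sets $\{f>0\}$. So $N$ is an integer combination of functions $N_\Omega$ with
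\[
\Omega=\{\theta\in(0,L)^p\mid f_1(\theta)>0,\dots,f_l(\theta)>0\}.
\]
The complement of such a set in the cube is the union of the sets $\{-f_i\ge0\}$, so the pattern of Lemma \ref{le:pattern} is explicit.

Fix one $\Omega$, and let $B$ be the matrix of Theorem \ref{th:shape}. Let $\lambda_0=\Sigma$, let $\lambda_1,\dots,\lambda_{n_I}$ be the integer coordinates, and put $v(g)=(|\lambda_i(g)|)_i$. For primitive $g$, the vector $v(g)$ is proportional to $v(\one)=(n_I,1,\dots,1)$ only if $g=\pm\one$. For every other primitive $g$ within the bound of Lemma \ref{le:basic}, choose an integer linear form that vanishes at $v(g)$ and is positive at $v(\one)$. The product $P$ of these forms is homogeneous, say of degree $e$. Expand it as
\[
P(Y)=\sum_{|a|\le e}\rho_a\prod_i(Y_i+1)^{a_i},\qquad\rho_a\in\Z.
\]
Let $B^a$ be obtained from $B$ by adding $a_i$ rows for each form $\lambda_i$, as in Lemma \ref{le:mult}. That lemma and Theorem \ref{th:shape} give
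\begin{equation}\label{eq:interp}
\sum_a\rho_a\,\tau(B^a_q)=\sum_gN_{\E_g(B)}(q)\,P(q\,v(g))=2P(v(\one))\,q^e(Lq-1)^hN_\Omega(q).
\end{equation}
We can increase $h$ by adding zero rows to the pattern, and $e$ by multiplying $P$ by $Y_1$. So the same $e$ and $h$ serve for all the sets $\Omega$. An integer combination of the identities \eqref{eq:interp} then has the required right-hand side. We collect its positive terms in a block diagonal sum $A$ and its negative terms in a block diagonal sum $A'$, adding a common block if one of them is empty.
\end{proof}

A real \concept{period} is the value of an absolutely convergent integral, over a semialgebraic set, of a rational function with rational coefficients \cite{KZ01}. The real periods form a $\Q$-algebra that contains the real algebraic numbers, $\pi$, $\log2$ and $\zeta(3)$.

\begin{corollary}\label{co:periods}
The $\Q$-linear span of the growth constants $\kappa(A)$ is the set of real periods.
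\end{corollary}

\begin{proof}
Each $\kappa(A)$ is a sum of volumes of bounded semialgebraic sets, so it is a period. Conversely, Viu-Sos \cite[Theorem 1.1]{VS} proved that every non-zero real period is, up to sign, the volume of a compact set defined by polynomial inequalities with real algebraic coefficients. Real algebraic numbers are definable over $\Q$, so this set is semialgebraic in our sense. As in the previous proof, its volume is an integer combination of volumes of sets $\Omega$ to which \eqref{eq:interp} applies.

The real part of $B^a$ has a kernel of dimension $p+h+|a|$, so $d(B^a)\le p+h+e$. Divide \eqref{eq:interp} by $q^{p+h+e}$ and let $q\to\infty$. By \eqref{eq:growth}, the number $2P(v(\one))L^h\vol(\Omega)$ is an integer combination of growth constants.
\end{proof}

\subsection{About the complexity}

By Lemma \ref{le:ugb}, both results of this subsection apply also to universal Gr\"obner bases. For the first one, the constant $|\C(A^R)|-|\C(A'^R)|$ can be cancelled by adding blocks $(1,-1)$ without integer variables to one of the two matrices.

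\begin{corollary}\label{co:undec}
No algorithm decides, given $A$ and $A'$, whether $\tau(A_q)\ge\tau(A'_q)$ for all $q\ge1$. The same holds for the question whether $\tau(A_q)=\tau(A'_q)$ for some $q\ge1$.
\end{corollary}

\begin{proof}
By Matiyasevich's theorem on nine unknowns \cite{Jones82}, it is undecidable whether a given $G\in\Z[x_1,\dots,x_9]$ has a zero in $\Z_{\ge0}^9$. Let $F_1,\dots,F_9$ be the fields $\Q(\sqrt{-D})$ for $D=1,2,3,7,11,19,43,67,163$, all of which have class number one. Let $X_i\subset\R^2$ be the ellipse on which the norm form of $F_i$, written in an integral basis, equals $1$. Then $N_{X_i}(q)$ counts the algebraic integers of $F_i$ with norm $q^2$. By unique factorization,
\[
N_{X_i}(q)=u_i\prod_{\ell\text{ split in }F_i}\big(2\operatorname{ord}_\ell(q)+1\big),
\]
where $u_i$ is the number of units and $\ell$ runs over rational primes. Hence $x_i(q)=\frac12(N_{X_i}(q)/u_i-1)$ is a non-negative integer.

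The nine numbers $-D$ are multiplicatively independent modulo squares. By Chebotarev's theorem, for each $i$ there is a prime $\ell_i$ that splits in $F_i$ and is inert in the other eight fields. For $q=\prod_i\ell_i^{a_i}$ we get $x_i(q)=a_i$. So $x(q)$ ranges over all of $\Z_{\ge0}^9$.

We have $N_XN_Y=N_{X\times Y}$ and $N_{\{0\}}=1$. Theorem \ref{th:count} therefore applies to suitable positive integer multiples of $G(x(q))^2-1$ and of $G(x(q))$. The first function is non-negative for all $q$ if and only if $G$ has no zero in $\Z_{\ge0}^9$. The second vanishes for some $q$ if and only if $G$ has such a zero.
\end{proof}

A \concept{short rational function} for a finite set $S\subset\Z^n$ expresses $\sum_{s\in S}Y^s$ as a sum of terms $\rho\,Y^a/\prod_j(1-Y^{b_j})$ with a bounded number of factors in each denominator. In fixed dimension, De Loera et al.\ \cite{dL04} compute such a function in polynomial time for a superset of the universal Gr\"obner basis. The next result shows that the superfluous elements cannot be removed efficiently. Other limits of this encoding, also based on quadratic equations, were found by Nguyen and Pak \cite{NP18}.

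\begin{corollary}\label{co:np}
There are fixed $m,n_R,n_I$ for which counting the integer edge vectors with integer part $\one$ is NP-hard. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial algorithm computes a short rational function for $\E(A)\cap\Z^n$ in these dimensions.
\end{corollary}

\begin{proof}
Given positive integers $a,b,q$, it is NP-complete to decide whether $ax^2+by=q$ has a solution in natural numbers \cite{MA78}. Solutions with $xy=0$ are easy to detect, so we may require $0<x,y<q$. Apply the construction of Theorem \ref{th:shape} with $L=1$ to
\[
M(\theta)=\begin{pmatrix}\theta_1&-1&0&0\\0&\theta_1&-1&0\\\theta_2&0&0&-1\\-1&0&aq&b\end{pmatrix},
\]
and call the result $B$. The kernel of the first three rows is spanned by $(1,\theta_1,\theta_1^2,\theta_2)$. So $\Omega(M)$ is the open unit square without the parabola $aq\theta_1^2+b\theta_2=1$. The matrix $A=B_q$ has fixed dimensions and entries of polynomial bit size. If the equation has $S$ positive solutions, then $A$ has exactly $(q-1)^4\big((q-1)^2-S\big)$ integer edge vectors with integer part $\one$. This proves the first statement.

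In fixed dimension, a set given by a short rational function can be intersected with a box and counted in polynomial time \cite[Theorems 2.6 and 3.6]{BW03}. Taking a box that fixes the integer part to $\one$ and respects the bound of Lemma \ref{le:basic} gives the second statement.
\end{proof}

\section{Concluding remarks}\label{se:end}

This paper describes the directions that no finite universal test set for MIP can omit, under the assumption that the real columns are totally unimodular. Membership in Hemmecke's set is a piecewise linear condition. Being necessary also depends on the existence of a suitable cost vector, and this one quantifier is enough to produce arbitrary polynomial inequalities. The same effect separates the universal Gr\"obner basis of a toric ideal from its Graver basis.

Several questions remain, and we mention three. Without total unimodularity, basic-integer solutions may be fractional, and we have not determined the minimal test sets in that case. Corollary \ref{co:periods} identifies the span of the growth constants, but it does not say which periods are growth constants themselves. Finally, the number of integer variables in Theorem \ref{th:shape} grows with the description of $\Omega$, and it would be interesting to characterize the shapes that occur for each fixed $n_I\ge3$.

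\end{document}
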